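# Spatial Adaptation of Deep State-Space Gaussian Processes: Two Layers versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the depth of a state-space deep Gaussian process affects the recovery of signals with jumps. The prior is the deep Matérn process of Zhao, Emzir and Särkkä, with a top layer of any half-integer smoothness $m-1/2$, Ornstein–Uhlenbeck hidden layers, the wrapping function $e^u+g_0$ with $g_0>0$, and arbitrary fixed hyperparameters. The data are $N$ equispaced measurements with Gaussian noise of known variance. Our rates concern the exact posterior, use the root mean square error at the measurement times, and are sharp up to logarithmic factors. With two layers, the posterior contracts at rate $N^{-1/3}$ on step functions and at worst-case rate $N^{-3/10}$ on functions of bounded variation. With three or more layers, the rates become $N^{-1/2}$ and $N^{-1/3}$, which are minimax. No Gaussian prior improves on $N^{-1/4}$ over either class. With three or more layers, the same posterior also attains the minimax rate on every Besov ball $B^s_{p,q}$ with $p\ge1$ and $1/p<s<m$.

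## 1 Introduction

The posterior mean of a Gaussian process (GP) is an affine function of the data. This limits its accuracy on signals that are smooth in some places and rough in others. Over functions of bounded variation, the minimax rate is $N^{-1/3}$, whereas linear estimators reach only $N^{-1/4}$ (Donoho and Johnstone, 1998; Mammen and van de Geer, 1997). Such limitations pass from the mean to the whole GP posterior (Giordano et al., 2022; Agapiou and Wang, 2024).

One response is to let the length scale and magnitude of the GP be random functions (Paciorek and Schervish, 2004). Repeating this step gives a deep Gaussian process (DGP; Dunlop et al., 2018). Zhao et al. (2021) realize the hierarchy by stochastic differential equations (SDEs), so that regression becomes a smoothing problem. Their first experiment compares one, two and three layers on a rectangle signal, and the error of their particle smoother decreases when the third layer is added. This raises two questions. Does the hierarchy overcome the limitation of GPs, and how many layers does it need?

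Contraction rates are known for DGPs built by composition (Finocchio and Schmidt-Hieber, 2023; Castillo and Randrianarisoa, 2025). The closest work on hierarchies of covariance kernels is by Osborne and Teckentrup (2023). They treat Sobolev signals and truncated hidden layers, and their rates for noisy data are not optimal. Adaptation has also been proved for tree, spike-and-slab and heavy-tailed series priors (Ročková and Rousseau, 2021; Agapiou and Castillo, 2024). We know of no published contraction rate for the state-space DGP.

We answer both questions for Ornstein–Uhlenbeck hidden layers, the wrapping function $e^u+g_0$ with $g_0>0$, and hyperparameters that do not depend on $N$. Table 1 gives the outcome.

| Prior | Step functions | Bounded variation |
|---|---|---|
| Any GP (classical lower bound) | $N^{-1/4}$ | $N^{-1/4}$ |
| Two layers (Theorem 2) | $N^{-1/3}$ | $N^{-3/10}$ |
| Three or more layers (Theorem 1) | $N^{-1/2}$ | $N^{-1/3}$ |
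| Minimax rate | $N^{-1/2}$ | $N^{-1/3}$ |

*Table 1. Worst-case rates, up to logarithmic factors. The DGP rows require Assumptions 1–3. The step functions are bounded and have at most $K$ pieces, with $K\ge3$ fixed.*

This paper makes three contributions. 1) We show that prior mass near a well-approximable signal yields contraction of the exact posterior whenever the length scale is bounded below, whatever the law of the hidden layers. No truncation or tempering is needed, although the magnitude has log-normal tails already at depth two. 2) We prove that three layers give near-minimax rates simultaneously over step functions, bounded variation and Besov classes. 3) We prove upper and lower bounds for two layers that match up to logarithms. Within this family of priors, three is therefore the least depth that is nearly minimax on either class of Table 1.

## 2 State-space Deep Gaussian Process Regression

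### 2.1 Deep Matérn Prior

Fix an order $m\ge1$ and a depth $L\ge2$, and put $\nu=m-1/2$. We index the hidden nodes $u_v$ by the words $v$ of length $1,\dots,L-1$ in the letters $\ell$ and $\sigma$. On $[0,1]$ they solve

$$
\mathrm du_v=-\frac{u_v}{\ell_v}\,\mathrm dt+\sigma_v\sqrt{\frac2{\ell_v}}\,\mathrm dW_v. \tag{1}
$$

If $v$ has length $L-1$, then $\ell_v$ and $\sigma_v$ are positive constants. Otherwise $\ell_v=g(u_{v\ell})$ and $\sigma_v=g(u_{v\sigma})$, and we call $u_{v\ell}$ and $u_{v\sigma}$ the parents of $u_v$. The top layer has state $(f,f',\dots,f^{(m-1)})$ and solves

$$
\begin{gathered}
\mathrm df^{(m-1)}=-\sum_{j=0}^{m-1}\binom mj\kappa^{m-j}f^{(j)}\,\mathrm dt+\lambda\,\mathrm dW,\\
\kappa=\frac{\sqrt{2\nu}}{g(u_\ell)},\qquad \lambda=c_m\,g(u_\sigma)\,\kappa^{\nu}.
\end{gathered} \tag{2}
$$

The Wiener processes are independent, and the value of the constant $c_m>0$ plays no role. Each equation is linear given the deeper layers, so the system has a unique solution. We denote its law by $\Pi$. This is the deep Matérn process of Zhao et al. (2021, Section 4.3), with their smoothness parameter $\alpha$ equal to $m-1$ for $f$ and to $0$ for the hidden nodes.

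**Assumption 1.** The wrapping function is $g(u)=e^u+g_0$ for a constant $g_0>0$.

**Assumption 2.** The initial states of the nodes are centred non-degenerate Gaussians, independent of each other and of the Wiener processes. Their laws and the constants of the last layer do not depend on $N$.

**Assumption 3.** For a deterministic signal $f_\star$ and a known $R>0$, the measurements are

$$
y_i=f_\star(t_i)+r_i,\qquad t_i=i/N,\qquad i=1,\dots,N, \tag{3}
$$

where the $r_i\sim\mathcal N(0,R)$ are independent.

Assumption 1 is one of the choices proposed by Zhao et al. (2021), and it bounds $\kappa$ from above. After rescaling $y$, $f$ and $f_\star$, we may take $R=1$.

### 2.2 Signal Classes and Notation

We write $\|x\|^2=\sum_ix(t_i)^2$ and $\|x\|_N^2=\|x\|^2/N$. Expectation under (3) is $\mathbb E_\star$. The posterior *contracts at rate* $\varepsilon_N$ on a class $\mathcal F$ if, for some constant $C$,

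$$
\sup_{f_\star\in\mathcal F}\mathbb E_\star\,\Pi\big(\|f-f_\star\|_N>C\varepsilon_N\mid y\big)\to0 .
$$

All polynomials have degree less than $m$. The pieces of a piecewise polynomial are intervals $[\tau_{j-1},\tau_j)$ of positive length, the last one being closed. For $B>0$ we use three classes.

- $\mathcal S_K(B)$ consists of the step functions with at most $K$ pieces that are bounded by $B$.
- $\mathcal V(B)$ consists of the functions with $\sup|f_\star|+\mathrm{TV}(f_\star)\le B$, taken right-continuous and continuous at $1$. Here TV is the total variation.
- $\mathcal A^s(B)$, for $0<s\le m$, consists of the functions bounded by $B$ that lie, for every $K$, within $BK^{-s}$ in the supremum norm of a piecewise polynomial with at most $K$ pieces.

Cutting at the quantiles of the variation shows that $\mathcal V(B)\subset\mathcal A^1(B)$, with step functions as approximants. Every Besov ball $B^s_{p,q}$ with $p\ge1$ and $1/p<s<m$ is contained in some $\mathcal A^s(B)$ (Birgé and Massart, 2000). The class $\mathcal A^s(B)$ contains a Hölder ball of order $s$. No estimator improves on $N^{-s/(2s+1)}$ over these Hölder and Besov balls (Donoho and Johnstone, 1998).

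The positive constants $c$ and $C$ may change between lines. They depend only on the prior and on the stated bounds for the signal. Throughout, $N$ is sufficiently large in terms of the same quantities.

## 3 Preliminaries

Given the hidden nodes, $f$ is a centred GP. Put

$$
\mathcal Lx=x^{(m)}+\sum_{j<m}\binom mj\kappa^{m-j}x^{(j)},
$$

and call $x$ a *free solution* if $\mathcal Lx=0$. Let $G(\cdot,s)$ be the free solution with state $(0,\dots,0,1)$ at $s$. For $t\ge s$,

$$
f(t)=x_s(t)+\zeta_s(t),\qquad \zeta_s(t)=\int_s^tG(t,r)\lambda(r)\,\mathrm dW(r), \tag{4}
$$

where $x_s$ is the free solution with the same state as $f$ at time $s$. Given the hidden nodes, $\zeta_s$ is independent of the past of $f$ at time $s$. Variances of $\zeta_s$ are always conditional on the hidden nodes.

**Lemma 1.** *For $0\le s\le t\le1$ we have $|G(t,s)|\le C(t-s)^{m-1}$. There is a deterministic $\delta_0>0$ such that the following hold on every closed interval $I$ of length $w\le\delta_0$.*

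*(a) For $s<t$ in $I$, we have $\tfrac12\le (m-1)!\,G(t,s)/(t-s)^{m-1}\le2$.*

*(b) If $x$ is a free solution and $P$ is its Taylor polynomial at the left endpoint $s$, then $\sup_I|x-P|\le Cw^m\max_{j<m}|P^{(j)}(s)|$.*

*(c) For every free solution, $I$ splits into at most $2m-1$ intervals of monotonicity.*

The proof is in Appendix A. By equivalence of norms and scaling, a polynomial $P$ satisfies

$$
\sup_I|P^{(j)}|\le C|I|^{-j}\sup_I|P|,\qquad \sup_I|P|^2\le \frac{C}{\#\{t_i\in I\}}\sum_{t_i\in I}P(t_i)^2. \tag{5}
$$

The second bound requires that $I\subset[0,1]$ contain more than $m$ measurement times.

We use five standard Gaussian inequalities. The first is a direct calculation, and the second follows by diagonalization and convexity. For the others see Bogachev (1998). We write $|\cdot|_{\mathbb H}$ for the Cameron–Martin norm.

- **(G1)** If $Z$ is normal with any mean and with variance at least $v$, then $\mathbb Ee^{-\theta Z^2}\le(1+2\theta v)^{-1/2}$ for $\theta>0$.
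- **(G2)** If $Z$ is a centred Gaussian vector with $\mathbb E\|Z\|^2\le V$, then $\mathbb Ee^{\|Z\|^2/(4V)}\le\sqrt2$.
- **(G3)** If $Z$ is centred Gaussian and $E$ is symmetric, then $\mathbb P(Z\in q+E)\ge e^{-|q|_{\mathbb H}^2/2}\,\mathbb P(Z\in E)$.
- **(G4)** Under a centred Gaussian law, a symmetric convex set and a symmetric slab are non-negatively correlated (Khatri–Šidák).
- **(G5)** If $Z$ is centred Gaussian and $\Phi\le b|\cdot|_{\mathbb H}$ is a continuous seminorm, then $\mathbb P(\Phi(Z)\ge\mathbb E\Phi(Z)+x)\le e^{-x^2/(2b^2)}$ for $x>0$.

We say that the *mass condition* holds with $k$ if

$$
\Pi\big(\|f-f_\star\|^2\le k\big)\ge e^{-k}. \tag{6}
$$

It then holds with every larger $k$. The next lemma is standard (Ghosal and van der Vaart, 2017, Chapter 8).

**Lemma 2.** *Suppose that (6) holds. For every event $E$ and every test $\chi=\chi(y)$,*

$$
\mathbb E_\star\Pi(E\mid y)\le\mathbb E_\star\chi+e^{-k/2}+e^{3k}\int_E\mathbb E_f(1-\chi)\,\mathrm d\Pi .
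$$

*Proof.* The likelihood ratio of $f$ to $f_\star$ is $\exp(\langle r,d\rangle-\|d\|^2/2)$, where $d=f-f_\star$. Restrict its $\Pi$-integral to the ball in (6) and apply Jensen's inequality. The integral is at least $\exp(-3k/2+\langle r,\bar d\rangle)$ for a deterministic $\bar d$ with $\|\bar d\|^2\le k$. It therefore exceeds $e^{-3k}$ outside an event of probability at most $e^{-k/2}$. Bayes' formula and Fubini's theorem give the claim. ∎

## 4 From Prior Mass to Posterior Contraction

The usual contraction argument needs a set of small entropy whose complement has prior probability at most $e^{-Ck}$. Our prior charges very rough paths too heavily for this. We proceed in three steps instead. First, a test forces the local averages of $f-f_\star$ to be small. Second, a rough conditional GP is very unlikely to have small local averages. Third, for the remaining paths, local averages control the full norm.

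For a vector $z\in\mathbb R^N$, define

$$
[z]_M^2=\max\sum_j\frac1{|J_j|}\Big(\sum_{i\in J_j}z_i\Big)^2,
$$

where the maximum is over families of at most $M$ disjoint intervals $J_j$ of indices. This is a norm, it is non-decreasing in $M$, and $[z]_M\le\|z\|$. It is a relative of the multiscale statistics of Dümbgen and Spokoiny (2001).

**Lemma 3.** *If $z$ consists of at most $n$ monotone stretches, then $\|z\|^2\le3[z]_M^2$ for some $M\le Cn\log N$.*

*Proof.* Split each stretch where it changes sign. By symmetry, it suffices to treat $z_1\ge z_2\ge\dots\ge0$. Group its indices as $J_l=\{2^l,\dots,2^{l+1}-1\}$, with the last group possibly incomplete, and let $\bar z_l$ be the mean on $J_l$. Then $z_1^2=|J_0|\bar z_0^2$ and $\sum_{J_{l+1}}z_i^2\le2|J_l|\bar z_l^2$. Now sum over $l$. ∎

For a piecewise polynomial $p$ with a given partition into pieces $I$, put

$$
\omega(p)=\max_I\ |I|^m\max_{j<m}\sup_I|p^{(j)}| .
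$$

**Proposition 1.** *Let Assumptions 1–3 hold, and let (6) hold with an integer $k\ge\log^2N$. Let $p$ be a piecewise polynomial with at most $k$ pieces and $\|f_\star-p\|^2\le k$. Then*

$$
\mathbb E_\star\Pi\Big(\|f-f_\star\|^2>Ck\log^2N+CN\omega(p)^2\ \Big|\ y\Big)\le4e^{-k/2}.
$$

*If $p$ is a step function, the term $CN\omega(p)^2$ can be omitted. The constant does not depend on the law of the hidden nodes.*

*Proof.* **Step 1: local averages.** The definition of $[r]_M^2$ involves at most $N^{2M}$ families. Each gives a chi-square variable with at most $M$ degrees of freedom. Put $b_M=20(k+M\log N)$. Then

$$
\mathbb P\big([r]_M^2>b_M\text{ for some }M\big)\le\sum_{M\ge1}N^{2M}2^{M/2}e^{-b_M/4}\le e^{-5k}.
$$

Let $\chi$ reject if $[y-f_\star]_M^2>b_M$ for some $M$, and set

$$
\mathcal W=\big\{[f-f_\star]_M^2\le4b_M\text{ for all }M\big\}.
$$

We have $\mathbb E_\star\chi\le e^{-5k}$. By the triangle inequality, $\mathbb E_f(1-\chi)\le e^{-5k}$ for $f\notin\mathcal W$. By Lemma 2, it suffices to show that the part of $\mathcal W$ on which the asserted bound fails has prior probability at most $e^{-4k}$. We show this conditionally on the hidden nodes.

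**Step 2: blocks.** Let $T=T_0\log N$, where $T_0$ is a large absolute constant. Starting from $e_0=0$, we divide the indices into blocks $(e_{j-1},e_j]$. Put $s_j=e_{j-1}/N$. Let $e_j$ be the first $e>e_{j-1}$ for which $e=N$, or $t_e-s_j\ge\delta_0/2$, or

$$
\operatorname{Var}\sum_{l=i}^e\zeta_{s_j}(t_l)\ge T(e-i+1)\quad\text{for some }i\in(e_{j-1},e]. \tag{7}
$$

Call the block *rough* if (7) holds at $e_j$. The blocks depend only on the hidden nodes and have length at most $\delta_0$. At most $2/\delta_0+1$ of them are not rough.

Suppose that there are at least $k$ rough blocks. In each of the first $k$, choose an interval $J=\{i,\dots,e_j\}$ as in (7), and put

$$
S_j=|J|^{-1/2}\sum_{l\in J}(f-f_\star)(t_l).
$$

Given the past at $s_j$, the variable $S_j$ is normal with variance at least $T$. On $\mathcal W$ we have $\sum_jS_j^2\le160k\log N$. Applying (G1) successively with $\theta=1/\log N$ bounds the conditional probability of $\mathcal W$ by

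$$
e^{160k}(1+2T_0)^{-k/2}\le e^{-4k}.
$$

This settles the case of at least $k$ rough blocks.

Suppose now that there are fewer than $k$ rough blocks, and hence at most $Ck$ blocks. By Lemma 1(a), $G$ is non-negative within a block, and $G(t_l,r)\ge G(t_i,r)/4$ for $r<t_i\le t_l$. Condition (7) fails at $e_j-1$. Hence, for $e_{j-1}<i<e_j$,

$$
\frac{(e_j-i)^2}{16}\operatorname{Var}\zeta_{s_j}(t_i)\le\operatorname{Var}\sum_{l=i}^{e_j-1}\zeta_{s_j}(t_l)\le T(e_j-i).
$$

Define a vector $\zeta$ by $\zeta_i=\zeta_{s_j}(t_i)$ at these indices and by $\zeta_{e_j}=0$. Its blocks are independent. Summing the last display over $i$ shows that each has expected squared norm at most $C\log^2N$. By (G2) and Markov's inequality,

$$
\|\zeta\|^2\le Ck\log^2N \tag{8}
$$

outside an event of conditional probability at most $e^{-4k}$.

**Step 3: the full norm.** Suppose that $\mathcal W$ and (8) hold, and put $x=f-\zeta$. The indices split into at most $Ck$ runs, each of which is a single point or carries a free solution. For $M\le Ck\log N$,

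$$
[x-p]_M\le[f-f_\star]_M+\|\zeta\|+\|f_\star-p\|\le C\sqrt k\log N. \tag{9}
$$

If $p$ is a step function, then $x-p$ has at most $Ck$ monotone stretches by Lemma 1(c). Lemma 3 and (9) give $\|x-p\|\le C\sqrt k\log N$. Together with (8), this proves the claim.

For general $p$, refine the runs by the pieces of $p$ and by the grid of mesh $1/k$. Split each run with at most $m$ points into single points. There are still at most $Ck$ runs. Let $P$ equal $x$ at the single points and the Taylor polynomial of $x$ on each other run. On a run spanning a length $w\le1/k$, Lemma 1(b) and (5) give

$$
\sup|x-P|\le C\omega(p)+Cw\sup|P-p|.
$$

The second bound in (5) then yields

$$
\|x-P\|\le C\sqrt N\,\omega(p)+Ck^{-1}\|P-p\|.
$$

The vector $P-p$ has at most $Ck$ monotone stretches. By Lemma 3 and (9),

$$
\|P-p\|\le C\sqrt k\log N+\sqrt3\,\|x-P\|.
$$

Since $k$ is large, the term $Ck^{-1}\|P-p\|$ can be absorbed. Thus $\|x-p\|\le C\sqrt k\log N+C\sqrt N\,\omega(p)$, and (8) completes the proof. ∎

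**Remark 1.** If $k\le N$, the posterior mean obeys the same error bound with probability tending to one. Indeed, when $\|r\|\le2\sqrt N$, the likelihood ratio is at most $e^{-\|d\|^2/4}$ for $\|d\|^2\ge64N$. By the denominator bound in Lemma 2, this region contributes $o_P(1)$ to the posterior expectation of $\|d\|^2$. The region between the asserted bound and $64N$ contributes at most $256Ne^{-k/2}$ in expectation. Jensen's inequality gives the claim.

## 5 Analysis of Three or More Layers

We now verify the mass condition. Lemma 4 steers a hidden node, and Lemma 5 steers $f$ given the hidden nodes. Both follow the usual split into a shift and a small ball (van der Vaart and van Zanten, 2008). Lemma 6 is the only place where the third layer is used. The main result is Theorem 1.

### 5.1 Prior Mass

**Lemma 4.** *Condition on the layers deeper than $u_v$. Suppose that the parents of $u_v$, if it has any, stay in $[-1,1]$. Then, for every Lipschitz function $\psi$,*

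$$
\mathbb P\big(\sup|u_v-\psi|\le1\big)\ge\exp\Big(-C\Big(1+\psi(0)^2+\int_0^1\psi'^2\Big)\Big).
$$

*Proof.* The functions $\ell_v$ and $\sigma_v$ are bounded above and away from zero. Hence $|\psi|_{\mathbb H}^2$ is comparable to $\psi(0)^2+\int\psi'^2$. Also, $u_v$ is a factor in $(0,1]$ times a Brownian motion that starts at $u_v(0)$ and runs for a bounded time. Thus $\mathbb P(\sup|u_v|\le1)\ge c$, and (G3) applies. ∎

Put $A=m+5$. We use the event

$$
\sup|u_\ell-A\log N|\le1, \tag{10}
$$

on which $\kappa\asymp N^{-A}$ and $\lambda\asymp N^{-A\nu}g(u_\sigma)$. Note that $A\nu\ge3$.

**Lemma 5.** *Fix hidden paths that satisfy (10) and $\lambda\le N^{C}$. Let $0=s_0<\dots<s_M=1$, and put*

$$
V=\sum_{j=1}^M\ \sum_{s_{j-1}<t_i<s_j}\operatorname{Var}\zeta_{s_{j-1}}(t_i).
$$

*Let $\tilde p\in C^m[0,1]$ satisfy $|\tilde p^{(j)}(0)|\le C$ and $\sup|\tilde p^{(j)}|\le CN^m$ for $j<m$. Then $\|f-\tilde p\|^2\le C(V+1)$ with conditional probability at least*

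$$
\exp\Big(-CM\log N-\frac12\int_0^1\big(\tilde p^{(m)}/\lambda\big)^2\Big).
$$

*Proof.* Let $S\subset\mathbb R^N$ consist of the vectors that agree with a free solution on each $[s_{j-1},s_j)$. Its dimension is at most $mM+1$. By (4), the projection of $f$ onto $S^\perp$ has expected squared norm at most $V$. Its squared norm is therefore at most $2V$ with probability at least $1/2$.

Each coordinate of $f$ in an orthonormal basis of $S$ has variance at most $N^C$. It thus has absolute value at most $N^{-1/2}$ with probability at least $N^{-C}$. Repeated use of (G4) gives

$$
\mathbb P\big(\|f\|^2\le2V+1\big)\ge e^{-CM\log N}.
$$

Let $q$ solve $\mathcal Lq=\tilde p^{(m)}$ with the initial state of $\tilde p$. Then $|q|_{\mathbb H}^2\le C+\int(\tilde p^{(m)}/\lambda)^2$. Moreover, $|\mathcal L(\tilde p-q)|\le CN^{m-A}$, so $\|\tilde p-q\|\le1$ by the bound on $G$. Apply (G3) with the shift $q$. ∎

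**Lemma 6.** *Let $L\ge3$. Every piecewise polynomial $p$ with at most $K$ pieces and $\sup|p|\le B$ satisfies*

$$
\Pi\big(\|f-p\|^2\le C\big)\ge\exp\big(-C(K+\log N)\log N\big).
$$

*Proof.* Discard the pieces that contain no measurement time. On a piece that contains exactly one, replace $p$ by its value there. The other pieces have length at least $1/N$. Hence each remaining polynomial has $j$th derivative at most $CN^j$ within distance $1/N$ of its piece.

Call $[0,t_1]$ a *window*, and likewise each $[t_i,t_{i+1}]$ whose endpoints lie in different pieces. There are at most $K$ windows. Construct $\tilde p$ by starting from the zero polynomial and passing to the next polynomial, with a smooth cutoff, in the middle third of each window. Then $\tilde p=p$ at all measurement times, and $|\tilde p^{(j)}|\le CN^j$ for $j\le m$. The derivative $\tilde p^{(m)}$ vanishes outside the middle thirds.

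Consider the event on which (10) holds,

$$
\sup\big|u_{\sigma\sigma}-\log(\sqrt N\log N)\big|\le1,
$$

and all hidden nodes other than $u_\ell$, $u_\sigma$ and $u_{\sigma\sigma}$ stay in $[-1,1]$. Applying Lemma 4 node by node, starting from the last layer, shows that this event has probability at least $e^{-C\log^2N}$.

Condition on such paths. Solving (1) gives

$$
u_\sigma(t)=\rho(t)\,Z(t)\log N,\qquad \rho(t)=\exp\Big(-\int_0^t\ell_\sigma^{-1}\Big)\in[\rho_0,1],
$$

for a constant $\rho_0>0$. Here $Z$ is a Brownian motion run with a deterministic clock whose speed lies in $[cN,CN]$. We have $|Z(0)|\le1$ with probability at least $1/2$.

Put $b=(A\nu+m)/\rho_0$. We require $|Z(0)|\le1$ and the following behaviour.

- On each gap between windows, and after the last window, $Z$ stays below $2$ and ends in $[-1,1]$.
- On each window, $Z$ stays below $b+1$, exceeds $b$ throughout the middle third, and ends in $[-1,1]$.

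Consider a gap of clock length $\theta\le CN$. By reflection, the transition density killed at $2$, between any two points of $[-1,1]$, is at least $1-e^{-2/\theta}$ times the unrestricted density. The gap requirement therefore has probability at least $c(1+\theta)^{-3/2}$, uniformly over starting points in $[-1,1]$.

Each third of a window has clock length in $[c,C]$. The window requirement thus has probability at least $c$, again uniformly. By the Markov property, all the requirements hold with probability at least $e^{-CK\log N}$.

On the resulting event, $\lambda\le N^C$ everywhere, $\lambda\le C/N$ outside the windows, and $\lambda\ge cN^m$ on the middle thirds. Apply Lemma 5 with the partition formed by the window endpoints. No measurement time is interior to a window, so $V\le C$. Also $M\le2K$ and $\int(\tilde p^{(m)}/\lambda)^2\le C$. The claim follows. ∎

### 5.2 Contraction Rates

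**Theorem 1.** *Let Assumptions 1–3 hold, with $m\ge1$ and $L\ge3$.*

*(a) For every signal $f_\star$, every $K$ and every $p\in\mathcal S_K(B)$, the event*

$$
\|f-f_\star\|_N^2>C\log^2N\,\Big(\|f_\star-p\|_N^2+\frac{(K+\log N)\log N}N\Big)
$$

*has expected posterior probability at most $4e^{-(\log^2N)/2}$, where $C$ does not depend on $K$. In particular, for fixed $K$ the posterior contracts on $\mathcal S_K(B)$ at rate $N^{-1/2}\log^2N$.*

*(b) For every $0<s\le m$, the posterior contracts on $\mathcal A^s(B)$ at rate $N^{-s/(2s+1)}\log^2N$. This covers $\mathcal V(B)$, with $s=1$, and the Besov balls $B^s_{p,q}$ with $p\ge1$ and $1/p<s<m$.*

*Proof.* By Lemma 6, any bounded piecewise polynomial $p$ with at most $K$ pieces gives the mass condition with

$$
k=\big\lceil2\|f_\star-p\|^2+C(K+\log N)\log N\big\rceil. \tag{11}
$$

Part (a) now follows from Proposition 1.

For (b), choose $K=2^J\asymp(N/\log N)^{1/(2s+1)}$. Let $p_l$ have at most $2^l$ pieces and satisfy $\sup|f_\star-p_l|\le B2^{-ls}$. With $p=p_J$, Equation (11) gives $k\asymp K\log N\asymp NK^{-2s}$.

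It remains to control $\omega(p)$. Write $p=\sum_{l=0}^Jd_l$, where $d_0=p_0$ and $d_l=p_l-p_{l-1}$. Each $d_l$ has at most $2^{l+1}$ pieces and is bounded by $C2^{-ls}$. Cut each piece of $d_l$ into $2^{J-l}$ equal parts, cut $[0,1]$ into $K$ equal parts, and take the common refinement. It has at most $CK(J+1)$ pieces. This is at most $k$ if the constant in (11) is large enough.

On a refined piece of length $w$, inequality (5) gives, for $j<m$,

$$
w^m|d_l^{(j)}|\le CK^{j-m}(2^l/K)^j\,2^{-ls}\le CK^{-m}2^{l(m-s)}\le CK^{-s}.
$$

With this partition, $\omega(p)\le CK^{-s}\log N$, so $N\omega(p)^2\le Ck\log^2N$. Proposition 1 gives the rate $\sqrt{k/N}\log N$, which implies the claim. ∎

**Remark 2.** In Lemma 6, the large length scale holds $f$ close to a polynomial, and brief excursions of the magnitude release it at the knots. This resembles the global–local shrinkage priors of Faulkner and Minin (2018) and Kowal et al. (2019). The third layer only has to supply the large volatility of $u_\sigma$. The same proof works for two layers if the constant $\sigma_\sigma$ is set to $\sqrt N\log N$. Assumption 2 is therefore essential to the lower bounds below.

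## 6 Analysis of Two Layers

For $L=2$, the nodes $u_\ell$ and $u_\sigma$ are Ornstein–Uhlenbeck processes with fixed coefficients. The rate comes from a balance of two costs, measured in negative log-probability. Changing the hidden nodes within a window of length $w$ costs about $1/w$. If they change little, resolving a jump to width $h$ costs about $w/h$, because $f$ is then rough throughout the window. The two costs agree when $h=w^2$.

Lemma 7 constructs paths that attain this balance. Lemma 8 shows that no other paths do better. Theorem 2 combines them.

### 6.1 Lower Bound on the Prior Mass

Fix a constant $C_0$. For $K\ge1$ and $N^{-1/4}\le a\le1$, put $H=(Na^2)^{-1/3}$. We call a function $d$ a *$(K,a)$-component* if two conditions hold.

- We have $\sup|d|\le C_0a$ and $\mathrm{TV}(d)\le C_0Ka$.
- There is a non-empty set $E\subset[0,1]$ of at most $C_0K$ points such that $d$ is constant on each interval contained in $\{t:\operatorname{dist}(t,E)>H\}$.

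**Lemma 7.** *Let $L=2$ and $|f_\star(0)|\le B$. Suppose that $f_\star=\sum_jd_j$ is a sum of at most $N$ terms, where $d_j$ is a $(K_j,a_j)$-component. Put $k_j=K_j/H_j$ and $k_*=(\sum_j\sqrt{k_j})^2$. Then the mass condition holds with $Ck_*\log^2N$.*

*Proof.* Put $h_j=H_j^2$ and $\Lambda_j^2=a_j^2H_jh_j^{1-2m}$. We have $h_j\ge N^{-2/3}$, $N^{-1/2}\le\Lambda_j^2\le N^{2m}$ and

$$
NK_ja_j^2h_j=k_j. \tag{12}
$$

Extend $d_j$ to negative times by $d_j(0)$. Take a smooth probability density $\phi$ supported in $[0,1]$, and set

$$
\tilde d_j(t)=\int d_j(t-h_js)\phi(s)\,\mathrm ds,\qquad\tilde p=\sum_j\tilde d_j .
$$

The error $|\tilde d_j(t)-d_j(t)|$ is at most $Ca_j$. It is also at most the variation of $d_j$ on $[t-h_j,t]$. Therefore

$$
\|\tilde d_j-d_j\|^2\le Ca_j\,Nh_j\,\mathrm{TV}(d_j)\le Ck_j,
$$

and $\|\tilde p-f_\star\|^2\le Ck_*$. Next, $\sup|\tilde d_j^{(m)}|\le Ca_jh_j^{-m}$ and $\int|\tilde d_j^{(m)}|\le CK_ja_jh_j^{1-m}$. Hence

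$$
\int\big(\tilde d_j^{(m)}\big)^2\le C\Lambda_j^2k_j. \tag{13}
$$

This derivative vanishes at distances greater than $2H_j$ from $E_j$. The initial state of $\tilde p$ is $(f_\star(0),0,\dots,0)$, and $\tilde p$ satisfies the derivative bounds of Lemma 5.

Define $\psi=\max_j\psi_j$, where

$$
\psi_j(t)=\log(\Lambda_jN^{A\nu})\,\min\big\{1,\big(3-\operatorname{dist}(t,E_j)/H_j\big)_+\big\}.
$$

Then $0\le\psi\le C\log N$ and $\int\psi'^2\le C\sum_jk_j\log^2N$. By Lemma 4, with probability at least $e^{-Ck_*\log^2N}$, both (10) and $\sup|u_\sigma-\psi|\le1$ hold.

On this event, $\lambda\ge c\Lambda_j$ within distance $2H_j$ of $E_j$. By (13) and the triangle inequality, $\int(\tilde p^{(m)}/\lambda)^2\le Ck_*$. Moreover,

$$
\lambda^2\le CN^{-2}+C\sum_j\Lambda_j^2\mathbf 1_{U_j},\qquad U_j=\{t:\operatorname{dist}(t,E_j)<3H_j\}.
$$

Cut the connected components of each $U_j$ into cells of length at most $h_j$. Partition $[0,1]$ by all the resulting endpoints. This partition has $M\le C\sum_jk_j$ cells. The set $U_j$ contains at most $CNK_jH_j$ measurement times. By the bound on $G$ and (12),

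$$
V\le C+C\sum_jNK_jH_j\,\Lambda_j^2h_j^{2m-1}\le Ck_* .
$$

Lemma 5 completes the proof. ∎

### 6.2 Upper Bound on the Prior Mass

**Lemma 8.** *Let $L=2$. Let $f_\star$ be a step function with $K\ge1$ jumps, located at $\tau_1,\dots,\tau_K$. Suppose that each jump has size at least $a>0$ and that $\sup|f_\star|\le C_0a$. Let $N^{-2/5}\le w\le N^{-1/10}$, and suppose that the windows $J_j=[\tau_j-w,\tau_j+w]$ are disjoint and contained in $[0,1]$. Then there is $\eta>0$, depending only on $C_0$ and the prior, such that*

$$
\Pi\big(\|f-f_\star\|_N^2\le\eta Ka^2w^2\big)\le e^{-\eta K/w}.
$$

*Proof.* Call a window *calm* if both hidden nodes have oscillation at most $1$ on it. Consider the seminorm

$$
\Phi(u)=\Big(\sum_j(\operatorname{osc}_{J_j}u)^2\Big)^{1/2}.
$$

For either node, Doob's inequality gives $\mathbb E\Phi(u)\le C\sqrt{Kw}$. The Cauchy–Schwarz inequality gives $\Phi(\psi)^2\le2w\int\psi'^2\le Cw|\psi|_{\mathbb H}^2$. If more than $K/4$ windows are not calm, then $\Phi^2>K/8$ for one of the nodes. By (G5), this has probability at most $2e^{-cK/w}$.

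Let $h=\lceil Nw^2\rceil/N$, so that $w^2\le h\le2w^2$. For a small constant $\eta_1$, call $J_j$ *fitted* if

$$
\sum_{t_i\in J_j}(f-f_\star)(t_i)^2\le\eta_1a^2Nh.
$$

We claim that a calm window is fitted with probability at most $e^{-c/w}$, conditionally on the hidden nodes and on the past at its left endpoint. Since $\log g$ is 1-Lipschitz, $\lambda\asymp\lambda(\tau_j)$ on a calm window. Put $v=\lambda(\tau_j)^2h^{2m-1}$.

*Case 1: $v\ge a^2w$.* Let $n=\lfloor1/(2w)\rfloor$. Take $nNh$ consecutive measurement times in $[\tau_j-w+h,\tau_j+w]$. Split them into $Nh$ progressions with $n$ points each and step $h$. If the window is fitted, the sum of squared errors along one progression is at most $\eta_1a^2$.

By Lemma 1(a), the variance of $f(t)$ given the past at $t-h$ is at least $ca^2w$. Apply (G1) successively with $\theta=1/(a^2w)$, and sum over the progressions. The probability of being fitted is at most

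$$
Ne^{\eta_1/w}(1+2c)^{-n/2}.
$$

Since $1/w\ge N^{1/10}$, this is at most $e^{-c'/w}$ when $\eta_1$ is small.

*Case 2: $v<a^2w$.* Let $I=[\tau_j-h,\tau_j+h]$, and write $|\cdot|_I$ for the root mean square over the measurement times in $I$. Every polynomial $P$ satisfies $|P-f_\star|_I\ge ca$. To see this, apply (5) on each half of $I$ and compare the values at $\tau_j$.

Let $x$ be any free solution and $P$ its Taylor polynomial. By Lemma 1(b) and (5),

$$
|x-P|_I\le Ch|P|_I\le Ch\big(|P-f_\star|_I+C_0a\big).
$$

As $h\to0$, it follows that $|x-f_\star|_I\ge c_1a$ for a constant $c_1>0$. For small $\eta_1$, decomposition (4) shows that a fitted window must have $|\zeta_{\tau_j-h}|_I\ge c_1a/2$. However,

$$
\mathbb E|\zeta_{\tau_j-h}|_I^2\le Cv\le Ca^2w.
$$

By (G2), the probability of being fitted is at most $\sqrt2e^{-c/w}$. This proves the claim.

Finally, suppose that $\|f-f_\star\|_N^2\le\eta_1Ka^2h/4$. Then at least $3K/4$ windows are fitted. If at least $3K/4$ windows are also calm, then at least $K/2$ are both. Summing over the possible sets of such windows and conditioning successively bounds the prior probability by

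$$
2e^{-cK/w}+2^Ke^{-cK/(2w)}.
$$

The lemma follows for small $\eta$. ∎

### 6.3 Contraction Rates

**Theorem 2.** *Let Assumptions 1–3 hold, with $m\ge1$ and $L=2$.*

*(a) For fixed $K$, the posterior contracts on $\mathcal S_K(B)$ at rate $N^{-1/3}\log^2N$. For every fixed non-constant step function $f_\star$, there is $c>0$ such that*

$$
\mathbb E_\star\Pi\big(\|f-f_\star\|_N\le cN^{-1/3}/\log^2N\mid y\big)\to0 .
$$

*(b) The posterior contracts on $\mathcal V(B)$ at rate $N^{-3/10}\log^2N$. There are $c>0$ and a sequence of signals $f_\star=f_{\star,N}\in\mathcal V(B)$ such that*

$$
\mathbb E_\star\Pi\big(\|f-f_\star\|_N\le cN^{-3/10}/\log^2N\mid y\big)\to0 .
$$

*Proof.* **Upper bounds.** A member of $\mathcal S_K(B)$ is a $(1,1)$-component, with $C_0$ depending on $K$ and $B$. Lemma 7 gives the mass condition with $k\asymp N^{1/3}\log^2N$. Apply Proposition 1 with $p=f_\star$.

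For $f_\star\in\mathcal V(B)$, write $f_\star=f^+-f^-$ with $f^\pm$ non-decreasing and bounded by $B$. Put

$$
p_j=2^{-j}\big(\lfloor2^jf^+\rfloor-\lfloor2^jf^-\rfloor\big).
$$

Then $p_j$ has at most $C2^j$ jumps, $\mathrm{TV}(p_j)\le C$, and $\sup|f_\star-p_j|\le2^{-j}$. Choose $2^J\asymp N^{1/5}$, and set

$$
d_0=p_0,\qquad d_j=p_j-p_{j-1}\quad(0<j<J),\qquad d_J=f_\star-p_{J-1}.
$$

Each $d_j$ is a $(2^j,2^{-j})$-component. For $j<J$, take $E_j$ to be its jump points together with $0$. For $j=J$, take a grid of mesh $H_J\asymp2^{-J}$.

Here $k_j=(2^jN)^{1/3}$, so $k_*\asymp N^{2/5}$. Lemma 7 gives the mass condition with $k\asymp N^{2/5}\log^2N$. Apply Proposition 1 with a step approximant $p$ that has at most $\lceil N^{1/3}\rceil$ pieces and satisfies $\|f_\star-p\|^2\le B^2N^{1/3}$.

**Lower bounds.** We use the method of Castillo (2008). By Lemma 2 with $\chi=0$, an event of prior probability at most $e^{-4k}$ has vanishing posterior probability. It therefore suffices to apply Lemma 8 with $\eta K/w\ge4k$, for the values of $k$ found above.

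For (a), let $K$ be the number of jumps and $a$ the smallest jump size. Take $w=N^{-1/3}/(C_1\log^2N)$. Then $\eta K/w\ge4k$ for a large constant $C_1$, and $Ka^2w^2\asymp N^{-2/3}/\log^4N$.

For (b), let $K=\lfloor N^{1/5}\rfloor$ and $a=B/(K+1)$. Let $f_\star$ alternate between $0$ and $a$ on $K+1$ equal intervals, so that $f_\star\in\mathcal V(B)$. Take $w=N^{-1/5}/(C_1\log^2N)$. Again $\eta K/w\ge4k$ for large $C_1$, and now $Ka^2w^2\asymp N^{-3/5}/\log^4N$. ∎

**Example 1.** The rectangle signal of Zhao et al. (2021, Section 7.1) belongs to $\mathcal S_6(1)$. Under Assumptions 1–3, the two-layer posterior concentrates at distances between $cN^{-1/3}/\log^2N$ and $CN^{-1/3}\log^2N$ from it. The three-layer posterior concentrates within $CN^{-1/2}\log^2N$. Their reported errors have the same ordering, although their experiment uses $N=100$, $g_0=0$ and hyperparameters chosen by grid search.

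**Remark 3.** Lemmas 4–7 remain valid for $g_0=0$, because they use Lemma 1 only on the event (10). For a posterior whose likelihood is raised to a fixed power in $(0,1)$, the mass condition alone gives the rate $\sqrt{k/N}$ (Bhattacharya et al., 2019). The upper rates of Theorems 1 and 2 therefore hold for such posteriors when $g=\exp$. We have not proved the statements for the exact posterior, or the lower bounds, in that case.

## 7 Conclusion

We have found the contraction exponents of the state-space deep Matérn prior on step functions and on functions of bounded variation, at every depth $L\ge2$, under Assumptions 1–3. Two layers improve on all Gaussian priors but miss the minimax rate by a power of $N$. Three layers attain it up to logarithms, so further layers cannot improve the exponent. These exponents do not depend on the smoothness of the top layer.

The results concern the exact posterior, and they give no guarantee for Gaussian smoothers or maximum a posteriori estimates. It remains open whether a linear-time approximate smoother for this model retains the three-layer rates. The sharp logarithmic factors, smoother hidden layers, and the exact posterior for $g_0=0$ are also open.

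## Appendix A: Proof of Lemma 1

The coefficients of $\mathcal L$ are continuous, and Assumption 1 bounds them uniformly. By Grönwall's inequality, a free solution satisfies

$$
\sup_{[s,1]}|x^{(m)}|\le C\max_{j<m}|x^{(j)}(s)|.
$$

Taylor's formula gives (b). Applied to $x=G(\cdot,s)$, it gives

$$
\Big|G(t,s)-\frac{(t-s)^{m-1}}{(m-1)!}\Big|\le C(t-s)^m.
$$

This proves the global bound and (a).

For (c), consider any monic homogeneous linear equation of order $1\le q\le m$ with such coefficients. If a solution has $q$ zeros in $I$, counted with multiplicity, Rolle's theorem gives $\sup_I|x^{(j)}|\le w^{q-j}\sup_I|x^{(q)}|$ for $j<q$. The equation then yields $\sup_I|x^{(q)}|\le Cw\sup_I|x^{(q)}|$. For small $\delta_0$, this forces $x=0$. Thus the equation is disconjugate on $I$.

By Pólya's theorem, a disconjugate operator of order $q$ on a compact interval factors as $\rho_0D\rho_1\cdots D\rho_q$ with positive functions $\rho_j$ (Coppel, 1971, Chapter 3). By Rolle's theorem, it lowers the number of distinct zeros by at most $q$.

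Now let $x\ne0$ be a free solution. It has at most $m-1$ zeros in $I$. Write its equation as $\mathcal L_1x'=-\kappa^mx$, where $\mathcal L_1$ is monic of order $m-1$, and is the identity if $m=1$. Since $\kappa>0$, the derivative $x'$ has at most $2m-2$ zeros. This proves (c). ∎

## Appendix B: Lower Bound for Gaussian Priors

We recall the classical argument behind the first row of Table 1. Let $\theta$ be uniform on the cyclic shifts of a vector with $\lfloor N/2\rfloor$ consecutive entries equal to $B/3$ and the others zero. Each shift is the sample of a member of $\mathcal S_3(B)\cap\mathcal V(B)$. Apart from one zero, the eigenvalues of the covariance of $\theta$ are

$$
\mu_l=\frac{B^2\sin^2(\pi l\lfloor N/2\rfloor/N)}{9N\sin^2(\pi l/N)},\qquad 1\le l<N.
$$

We have $\mu_l\ge c$ for odd $l\le\sqrt N$. Every affine estimator therefore has average squared error at least $\sum_l\mu_l/(1+\mu_l)\ge c\sqrt N$.

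Take any Gaussian prior, which may depend on $N$. For some fixed shift, the difference $Z$ between a posterior draw and that shift satisfies $\mathbb E\|Z\|^2\ge c\sqrt N$. Jointly over the data and the draw, $Z$ is Gaussian, so $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(\|Z\|_N\ge cN^{-1/4})\ge1/12$.
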